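\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}

\title{Sparse Regression in Principal Components Space\\ with Outlying Observations: A Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression with a bounded signal that is sparse in incoherent principal components of a latent design with $p\ge n$. The predictors carry measurement error, and an adversary replaces $k$ of the $n$ observations, predictors as well as responses. Suppose that the response errors are Gaussian, that $k/n$ is below a small constant, and that measurement error perturbs the normalized Gram matrix by $O(\sqrt{k/n})$. For designs with bounded spectral density, we show that the minimax prediction risk over the unit $\ell_q$ ball has order $(k/n)^{1/3}$ if $q\le2/3$. If $2/3<q\le1$ and $k\ge n^{1/5}$, the order is $(k/n)^{(2-q)/4}$. One bad row thus raises the risk of a one-component model from $O(\log n/n)$ to $n^{-1/3}$, however many predictors there are. We also find the minimax rate under an eigengap, for $k\ge\log n$. A single rank-based estimator attains all the upper bounds without any moment condition on the errors, but it is combinatorial. A second estimator, built from clipped resolvents, runs in polynomial time. Given a bound on the norm of the Gram matrix, it is optimal up to logarithms under an eigengap, and under bounded spectral density when the sparsity is bounded.
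\end{abstract}

\noindent\textbf{Keywords:} principal components regression; adversarial contamination; measurement error; minimax rate; Wilcoxon rank regression.

\section{Introduction}

A regression function can be simple in the principal components of the design without being simple in the original predictors. \citet{LangZou2020} and \citet{SilinFan2022} developed regression methods around this observation. Unlike classical principal component regression, these methods allow the useful components to lie anywhere in the spectrum. \citet{SongZou2026} found that the approach tolerates additive measurement error: under an eigengap, the cost of noisy predictors falls as the number $p$ of predictors grows. \citet{FengWangZhou2026} kept this blessing of dimensionality while replacing least squares by the Wilcoxon loss of \citet{WangEtAl2020}, with the aim of resisting heavy tails and outliers.

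Their guarantee covers heavy-tailed responses. An outlying observation, however, may have wrong predictors too, and then the basis itself is damaged. We show that one outlying row of ordinary size can spread a single, well-separated latent component over all $n$ empirical components. No choice of loss function then rescues a sparse fit in the empirical basis. This raises the question of how robust any procedure can be in this model.

Existing robust theory does not answer the question. Robust versions of principal component analysis and regression target a leading or low-rank subspace \citep{HubertVerboven2003,XuEtAl2012,JambulapatiEtAl2020}. For sparse regression in the original coordinates, contaminating a fraction $\alpha$ of the data in Huber's model adds order $\alpha^2$ to the squared error \citep{Gao2020}. In that problem the clean rows still satisfy the model when the others are removed. Principal-components sparsity lacks this property, because it is a statement about all rows jointly. The recent minimax theory of \citet{DangEtAl2026} treats prediction under measurement error, but has no outliers.

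In this paper we determine the minimax cost of $k=\alpha n$ outlying observations, for bounded signals carried by incoherent components. The lower bounds use Gaussian response errors, and they match the upper bounds when measurement error is not the dominant perturbation. For designs with bounded spectral density, the cost is $\alpha^{1/3}$ even with a single active component. It stays at that order over $\ell_q$ balls up to $q=2/3$, where the exponent changes if $k\ge n^{1/5}$. Under an eigengap $\kappa$, and for $k\ge\log n$, the cost is $\min(1,\alpha/\kappa^2)+\alpha\log(1/\alpha)$. The lower bounds hold for every $p\ge n$, so the blessing of dimensionality does not extend to outliers.

The upper bounds follow from one inequality, valid for every spectrum, for a combinatorial rank-based estimator. We also construct a polynomial-time estimator. Its main ingredient is a constrained version of the resolvent equation whose solution is stable under corruption of rows and columns. The closest algorithmic idea is due to \citet{IvkovSchramm2024}. They combine spectral cleaning with clipping to run a fixed number of message-passing steps on a random matrix with a corrupted principal submatrix. Here the matrix is arbitrary, and the error must grow only linearly in the inverse spectral resolution.

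Section~\ref{sec:model} describes the model and the estimators. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:discussion} lists what remains open. All proofs are in the appendix.

\section{Methodology}
\label{sec:model}

\subsection{Principal-components-space model with outlying observations}

Let $\mathbf X\in\R^{n\times p}$ be a fixed latent design, and write
\[
\G=p^{-1}\mathbf X\mathbf X^\top=\sum_{j=1}^n\zeta_j\bm u_j\bm u_j^\top,
\qquad
\bm y^*=\sqrt n\sum_{j=1}^n\theta_j\bm u_j,
\]
with orthonormal $\bm u_j$. Component $j$ is \emph{active} if $\theta_j\ne0$. For $I\subseteq\R$, let $N(I)$ be the number of $j$ with $\zeta_j\in I$. The uncorrupted data are $\mathbf Z^\circ=\mathbf X+\mathbf W$ and $\bm y^\circ=\bm y^*+\bm\varepsilon$.

We observe a pair $(\mathbf Z,\bm y)$ that agrees with $(\mathbf Z^\circ,\bm y^\circ)$ outside an unknown set $T$ of at most $k$ rows. The set $T$ and the replacement values may depend on the parameters and on all the data. The bound $k$ is known. The loss is $\Loss(\bm f)=n^{-1}\norm{\bm f-\bm y^*}^2$. Unmarked norms are Euclidean or operator norms. Put
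\[
\K^\circ=p^{-1}\mathbf Z^\circ\mathbf Z^{\circ\top},\qquad
\eta=\min_{c\in\R}\norm{\K^\circ-\G-c\I},
\]
\[
\alpha=k/n,\qquad \ell=\log(e/\alpha),\qquad \rho=(\alpha+\eta^2)^{1/2},
\]
with $\alpha\ell=0$ if $k=0$. Measurement error enters our bounds through $\eta$. For example, if $p\ge n$, $\norm{\G}\le1$, and the rows of $\mathbf W$ are independent $N(\bm0,\bm\Sigma)$ with $\norm{\bm\Sigma}\le1$, standard Gaussian matrix bounds give $\E\eta^2\le Cn/p$.

\subsection{Stage 1: rank fits on subsamples}

Let $M$ be the bound on the signal in Assumption~\ref{ass:signal} below. For $S\subseteq[n]$ with $|S|\ge n-2k$, compute an eigenbasis of $\mathbf Z_S\mathbf Z_S^\top$, ordered by eigenvalue, from the rows in $S$ alone. For a set $J$ of indices, let $V_{S,J}\subseteq\R^S$ be the span of the corresponding eigenvectors. Let $b(J)$ be the number of runs of consecutive integers in $J$, and put $d(J)=|J|+2b(J)\log(2n)$. Define $\widehat{\bm f}_S$ by minimizing
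\begin{equation}
\frac1{n^2}\sum_{i,j\in S}\big|(y_i-f_i)-(y_j-f_j)\big|
+\frac1n\sum_{i\in S}(|f_i|-M)_+^2+\frac{\lambda\,d(J)}n
\label{eq:stage1}
\end{equation}
over $J$ and $\bm f\in V_{S,J}$. The middle term removes the need for a coherence condition on the empirical eigenvectors.

\subsection{Stage 2: agreement across subsamples}

The Wilcoxon loss ignores constants, so we compare fits in the seminorm
\[
|\bm v|_S=\Big\{n^{-1}\min_{c\in\R}\sum_{i\in S}(v_i-c)^2\Big\}^{1/2}.
\]
The final estimator is
\begin{equation}
\widehat{\bm y}\in\argmin_{\norm{\bm f}_\infty\le M,\ \1^\top\bm f=0}\ \
\min_{|S|=n-k}\ \ \max_{S'\subseteq S,\ |S'|\ge n-2k}|\bm f-\widehat{\bm f}_{S'}|_{S'}.
\label{eq:stage2}
\end{equation}
Stage 1 is penalized model selection in the style of \citet{BarronEtAl1999}. Stage 2 uses the resilience principle of \citet{SteinhardtEtAl2018}. Neither stage needs the spectrum, the sparsity or $\eta$.

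\subsection{A polynomial-time alternative}
\label{sec:poly}

The second estimator has a resolution $\delta\in(0,1]$ and two tuning constants $\omega_0$ and $C_1$.

\paragraph{Trimming the design.}
Let $\bm z_i$ be the rows of $\mathbf Z$. Maximize $\sum_iw_i$ subject to $0\le w_i\le1$ and $\sum_iw_i\bm z_i\bm z_i^\top\preceq p\I$. Packing programs of this kind are standard in robust estimation; see \citet{JambulapatiEtAl2020}. Set the rows with $w_i<1/2$ to zero, and let $\widehat\K$ be the Gram matrix of the result, divided by $p$.

\paragraph{Bounding the responses.}
Let $d=\lceil\ell\rceil$. For $l=1,\dots,2d$, put $t_l=(2l-1)\pi/(2d)$, $\omega_l=\omega_0\sin t_l$ and $c_l=(-1)^{l+1}/\{4d\omega_0\sin^2(t_l/2)\}$. Define
\begin{equation}
\widetilde y_i=\operatorname{Im}\sum_{l=1}^{2d}c_l\,
\frac{e^{\ii\omega_ly_i}}{n^{-1}\sum_je^{\ii\omega_ly_j}},
\label{eq:transform}
\end{equation}
where a term with zero denominator is omitted.

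\paragraph{The clipped resolvent.}
Let $m_0=\lceil8/\delta\rceil$. We work with complex matrices $\mathbf x$ that have $n$ rows and one column for each integer $|t|\le m_0$. Their inner product is the real part of the Frobenius inner product. For real $\gamma\ne0$, real diagonal $\bm\Lambda$ and real symmetric $\mathbf D\succeq\I$, put
\[
\mathcal A_{\K}\mathbf x=\mathbf x\mathbf D+\ii\gamma^{-1}(\K\mathbf x-\mathbf x\bm\Lambda).
\]
Let $\mathcal B$ consist of the matrices whose rows all have norm at most $B=C_1\ell^{3/2}$. The \emph{clipped resolvent} $\mathcal R(\mathbf v;\gamma,\bm\Lambda,\mathbf D)$ is the unique $\widehat{\mathbf x}\in\mathcal B$ with
\begin{equation}
\langle\mathcal A_{\widehat\K}\widehat{\mathbf x}-\mathbf v,\ \mathbf x-\widehat{\mathbf x}\rangle\ge0
\qquad\text{for all }\mathbf x\in\mathcal B.
\label{eq:vi}
\end{equation}

\paragraph{Filtering, shrinking and recombining.}
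Fix a smooth $\chi$ supported in $[-1,1]$ with $\sum_{t\in\mathbb Z}\chi(x-t)=1$. Put $r_t(x)=\{1+\ii(x-t)\}^{-1}$ and $\sigma(x)=\sum_{|t|\le m_0}r_t(x)$. Define the band filters
\[
\psi_t(x)=\chi(x-t)\{1+\sigma(x)\}/r_t(x)\quad\text{if }|t|\le m_0/4+1,
\qquad \psi_t=0\quad\text{otherwise}.
\]
Lemma~\ref{lem:quad} gives $4n^2$ nodes $z$ and coefficients $c_{tz}$ such that $\sum_zc_{tz}/(x-t-z)$ approximates $\psi_t(x)$. For each node $z=a+\ii b$, let
\[
\widehat{\mathbf x}^z=\mathcal R\big(\widetilde{\bm y}\1^\top;\ b\delta,\ \operatorname{diag}\{(t+a)\delta\},\ \I\big).
\]
Let $\widehat N_t$ count the eigenvalues of $\widehat\K$ in $[(t-2)\delta,(t+2)\delta]$. Set
\[
\widehat{\bm v}_t=\sum_z\frac{\ii c_{tz}}{\operatorname{Im}z}\,\widehat{\bm x}^z_t,\qquad
\lambda_t=C_1\ell(\widehat N_t+k\ell)^{1/2},\qquad
\check{\bm v}_t=\big(1-\lambda_t/\norm{\widehat{\bm v}_t}\big)_+\widehat{\bm v}_t,
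\]
where the subscript $t$ on a vector denotes a column. The estimator $\widehat{\bm y}_\delta$ is the real part of
$\mathcal R(\check{\mathbf v};\delta,\operatorname{diag}(t\delta),\I+\1\1^\top)\,\1$, truncated coordinatewise to $[-M,M]$.

\section{Theory}
\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Centering, coherence and scale]
\label{ass:signal}
We have $\1^\top\bm y^*=0$, $\sqrt n\norm{\bm u_j}_\infty\le C_U$ for every active $j$, and $C_U\norm{\bm\theta}_1\le M$ for a known constant $M$. The units of the predictors are chosen so that $\norm{\G}\le1$.
\end{assumption}

\begin{assumption}[Response errors]
\label{ass:error}
The $\varepsilon_i$ are independent, identically distributed and independent of $\mathbf W$. The density $g$ of $\varepsilon_1-\varepsilon_2$ satisfies $g\le g_1$ on $\R$ and $g\ge g_0>0$ on $[-r_0,r_0]$, for some $r_0>0$.
\end{assumption}

Assumption~\ref{ass:signal} implies $\norm{\bm y^*}_\infty\le M$. Assumption~\ref{ass:error} allows, for instance, Cauchy errors. Below, $c$ and $C$ are positive constants that depend only on the constants in the hypotheses and on the tuning constants $\lambda,\omega_0,C_1$.

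\subsection{Main results}

For a set $A$ of active indices and widths $\delta_j>0$, define the spectral window
\[
\Omega=\Big\{x\in\R:\ \sum_{j\in A}\frac{\delta_j^2}{(x-\zeta_j)^2}\ge1\Big\},
\]
which includes the points $\zeta_j$, $j\in A$. Let $\Omega^\eta=\Omega+[-\eta,\eta]$.

\begin{theorem}[Prediction bound for every spectrum]
\label{thm:upper}
Suppose Assumptions~\ref{ass:signal}--\ref{ass:error} hold, $0\le k\le n/4$, and $\lambda$ is a sufficiently large constant. Then, for every adversary,
\[
\E\{\Loss(\widehat{\bm y})\mid\mathbf W\}\le
C\inf_{A,(\delta_j)}\bigg\{\norm{\bm\theta_{A^c}}^2+\frac{N(\Omega^\eta)+|A|(k+\log n)}n
+\rho^2\sum_{j\in A}\frac{\theta_j^2}{\delta_j^2}\bigg\}+C\Big(\alpha\ell+\frac1n\Big).
\]
\end{theorem}

\begin{corollary}
\label{cor:upper}
Assume the conditions of Theorem~\ref{thm:upper}.

\textup{(i)} If $A$ is a nonempty set of active indices and $|\zeta_j-\zeta_l|\ge\kappa$ for all $j\in A$ and $l\ne j$, then
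\[
\E\{\Loss(\widehat{\bm y})\mid\mathbf W\}\le
C\Big\{\norm{\bm\theta_{A^c}}^2+\frac{|A|(k+\log n)}n+\frac{\rho^2\norm{\bm\theta}^2}{\kappa^2}+\alpha\ell\Big\}.
\]

\textup{(ii)} If $k\ge1$ and the spectral density is bounded, in the sense that $N(I)\le C_N(n|I|+1)$ for every interval $I$, then
\[
\E\{\Loss(\widehat{\bm y})\mid\mathbf W\}\le
C\sum_j\min\big\{\theta_j^2,\ (\rho^2\theta_j^2)^{1/3}\big\}+C\alpha\ell.
\]
\end{corollary}

For $k=0$, part (i) has the form of the first-stage bound of \citet{FengWangZhou2026}. To state the minimax rates, take $C_U=M=2$ in Assumption~\ref{ass:signal} and consider two classes of designs and signals.
\begin{itemize}
\item $\mathcal D_q$: the spectral density is bounded with $C_N=10$, and $\sum_j|\theta_j|^q\le1$. For $q=0$ this means a single active component, with $|\theta_j|\le1$.
\item $\mathcal G_\kappa$: every active eigenvalue is at distance at least $\kappa$ from all other eigenvalues, and $\norm{\bm\theta}_1\le1$.
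\end{itemize}
Fix the laws of $\mathbf W$ and $\bm\varepsilon$. Let $\mathfrak R(\cdot)$ be the infimum over estimators of the supremum of $\E\Loss$ over the class and over adversaries.

\begin{theorem}[Minimax rates]
\label{thm:minimax}
There are absolute constants $\alpha_0,\kappa_0>0$ for which the following holds. Let $p\ge n$, $1\le k\le\alpha_0n$ and $\varepsilon_i\sim N(0,1)$, and suppose that $\E\eta^2\le C_0\alpha$ throughout the class. Then
\begin{align*}
&\text{\textup{(a)}}&\mathfrak R(\mathcal D_q)&\asymp\alpha^{1/3}&&\text{if }0\le q\le2/3;\\
&\text{\textup{(b)}}&\mathfrak R(\mathcal D_q)&\asymp\alpha^{(2-q)/4}&&\text{if }2/3<q\le1\text{ and }k\ge n^{1/5};\\
&\text{\textup{(c)}}&\mathfrak R(\mathcal G_\kappa)&\asymp\min(1,\alpha/\kappa^2)+\alpha\ell&&\text{if }0<\kappa\le\kappa_0\text{ and }k\ge\log n.
\end{align*}
The estimator $\widehat{\bm y}$ attains these rates, and does so under any error law that satisfies Assumption~\ref{ass:error}. The lower bounds hold for every law of $\mathbf W$, and they hold even if the loss counts only the rows that were not replaced. In \textup{(a)} and \textup{(b)}, they hold when the adversary merely erases $k$ known rows.
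\end{theorem}

For Gaussian measurement error with bounded covariance, the condition on $\eta$ holds once $p\ge n^2/k$. More predictors then bring no further gain in the rate. With $\mathbf W=\bm0$, the minimax risk over $\mathcal D_0$ is $O(\log n/n)$ for $k=0$, by Theorem~\ref{thm:upper} with $\delta_j=1/n$, and it has order $n^{-1/3}$ for $k=1$.

The cube root has a simple source. Removing $k$ rows turns an eigenvector into an approximate eigenvector with residual of order $\sqrt\alpha$. A share $\alpha/\delta^2$ of its energy can then move to spectral distance $\delta$. Fitting every component within that distance costs order $\delta$, and the two costs balance at $\delta=\alpha^{1/3}$.

The next two results concern a single outlier. The first shows that the empirical basis can fail completely in a problem where Corollary~\ref{cor:upper}(i) gives risk $O(\log n/n)$. The second shows that a polynomial loss also occurs for a typical design.

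\begin{proposition}[One row destroys empirical sparsity]
\label{prop:break}
Let $p\ge n\ge4$, with $n$ even, and let $\mathbf W=\bm0$. There is a one-component model in $\mathcal G_{1/8}$, with $\norm{\bm\theta}=1$, and a replacement of one predictor row with the following properties. All rows of $\mathbf Z$ have squared norm in $[p/4,3p/4]$, and every linear combination $\bm f$ of $s$ left singular vectors of $\mathbf Z$ has $\Loss(\bm f)\ge1-4s/n$.
\end{proposition}

\begin{proposition}[A random design]
\label{prop:haar}
Let $p\ge n$, and let $\mathbf X$ have independent Haar-distributed left and right singular vectors, with $\zeta_l=l/n$. Let $\bm y^*=\sqrt n\,\bm u_{\lfloor n/2\rfloor}$, $\mathbf W=\bm0$ and $\varepsilon_i\sim N(0,1)$. If the first observation is erased and $n$ is large, every estimator has average risk at least $cn^{-1/2}$.
\end{proposition}

For the last result, let $N_A(r)$ count the eigenvalues of $\G$ within distance $r$ of $\{\zeta_j:j\in A\}$.

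\begin{theorem}[Polynomial time]
\label{thm:poly}
Suppose Assumptions~\ref{ass:signal}--\ref{ass:error} hold and $1\le k\le\alpha_0n$. Choose $0<\omega_0\le1/(8M)$ so that $|\E e^{\ii\omega\varepsilon_1}|\ge1/2$ for $|\omega|\le\omega_0$, and let $C_1$ be sufficiently large. On the event that $\norm{\K^\circ}\le1$ and $\rho\le\delta\le1$, for every adversary,
\[
\E\{\Loss(\widehat{\bm y}_\delta)\mid\mathbf W\}\le
C\min_A\Big\{\norm{\bm\theta_{A^c}}^2+\frac{\ell^2N_A(4\delta)}n\Big\}+\frac{C\ell^3\rho^2}{\delta^2}.
\]
The estimator can be computed, to an accuracy that preserves this bound, in time polynomial in $n$ and $p$.
\end{theorem}

A suitable $\omega_0$ exists for every error law, and any known constant bound on $\norm{\K^\circ}$ can be reduced to $1$ by rescaling. Suppose $\eta^2\le\alpha$. On $\mathcal G_\kappa$, the choice $\delta=\kappa/5$ gives $C\ell^3\alpha/\kappa^2$; if $\kappa/5<\sqrt{2\alpha}$, the zero estimator already does so. Under bounded spectral density with $s$ active components, $\delta=\alpha^{1/3}$ gives $C(s\ell^2+\ell^3)\alpha^{1/3}$. The first bound, and the second for bounded $s$, are within a factor $C\ell^3$ of the minimax rate.

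\section{Discussion}
\label{sec:discussion}

Measurement error and outliers act on the principal-components model through the single quantity $\rho^2=k/n+\eta^2$. A large number of predictors reduces the second term and leaves the first. Consistent prediction over $\mathcal D_q$ remains possible when $\rho\to0$, but the rate is far slower than in ordinary robust regression.

Several cases remain open. We do not have a polynomial-time estimator with the minimax rate over $\mathcal D_q$ for $q>0$, and Theorem~\ref{thm:minimax}(b) does not cover $k<n^{1/5}$. Our classes restrict the coherence of the active components only. Proposition~\ref{prop:haar} shows that a polynomial loss persists for Haar eigenvectors, but we have not determined the exponent when all components are incoherent.

\appendix

\section{Auxiliary lemmas}

In the proofs of the upper bounds we condition on $\mathbf W$. Write $\K^\circ=\G+c_W\I+\mathbf E$ with $\norm{\mathbf E}=\eta$. A superscript $\circ$ marks an object computed from the uncorrupted data.

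\begin{lemma}[Deleting rows]
\label{lem:delete}
Let $|S|\ge n-2k$. For all $A$ and $(\delta_j)$ there is a set $J$ with $b(J)\le|A|$, $|J|\le N(\Omega^\eta)+2k|A|$ and
\[
n^{-1}\operatorname{dist}^2(\bm y_S^*,V_{S,J}^\circ)\le2\norm{\bm\theta_{A^c}}^2+C\rho^2\sum_{j\in A}\theta_j^2/\delta_j^2.
\]
\end{lemma}

\begin{proof}
The matrix $\mathbf H=\G_{SS}+\mathbf E_{SS}$ has the same ordered eigenbasis as $\K^\circ_{SS}$. Let $J$ index its eigenvalues in $\Omega$. The function that defines $\Omega$ is convex between consecutive poles and monotone outside them. Hence $\Omega$ and $\Omega^\eta$ are unions of at most $|A|$ intervals, and $b(J)\le|A|$. By Weyl's inequality, $|J|$ is at most the number of eigenvalues of $\G_{SS}$ in $\Omega^\eta$. By Cauchy interlacing, an interval contains at most $2k$ more eigenvalues of $\G_{SS}$ than of $\G$. This gives the bound on $|J|$.

For $j\in A$, the residual
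\[
\bm r_j=(\mathbf H-\zeta_j\I)\bm u_{j,S}=\mathbf E_{SS}\bm u_{j,S}-\G_{SS^c}\bm u_{j,S^c}
\]
has norm at most $\eta+C_U\sqrt{2\alpha}\le C\rho$. Let $\bm w$ be a unit vector orthogonal to $V^\circ_{S,J}$. On that orthogonal complement each $\mathbf H-\zeta_j\I$ is invertible, and the definition of $\Omega$ gives $\sum_{j\in A}\delta_j^2\norm{(\mathbf H-\zeta_j\I)^{-1}\bm w}^2\le1$. By Cauchy--Schwarz,
\[
\Big\langle\bm w,\sum_{j\in A}\theta_j\bm u_{j,S}\Big\rangle
=\sum_{j\in A}\theta_j\big\langle(\mathbf H-\zeta_j\I)^{-1}\bm w,\bm r_j\big\rangle
\le C\rho\Big(\sum_{j\in A}\theta_j^2/\delta_j^2\Big)^{1/2}.
\]
The remaining part of $n^{-1/2}\bm y^*_S$ has norm at most $\norm{\bm\theta_{A^c}}$.
\end{proof}

\begin{lemma}[Oracle inequality for the rank fit]
\label{lem:rank}
Fix $S$ with $|S|\ge n/2$, and let $\lambda$ be sufficiently large. For $t\ge0$, with probability at least $1-e^{-t}$,
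\[
|\widehat{\bm f}^\circ_S-\bm y^*|_S^2\le\frac Cn\min_J\big\{\operatorname{dist}^2(\bm y_S^*,V^\circ_{S,J})+d(J)+1+t\big\}.
\]
\end{lemma}

\begin{proof}
Put $\bm e=\bm f-\bm y_S^*$, $e_{ij}=e_i-e_j$, $\varepsilon_{ij}=\varepsilon_i-\varepsilon_j$ and $h_i=(|f_i|-M)_+$. Up to a term free of $\bm f$, the first two terms of \eqref{eq:stage1} equal $F(\bm e)+\nu(\bm e)$. Here $\nu(\bm e)$ is $n^{-2}\sum_{i,j}(|\varepsilon_{ij}-e_{ij}|-|\varepsilon_{ij}|)$ minus its expectation, and
\[
F(\bm e)=\frac1{n^2}\sum_{i,j}\phi(e_{ij})+\frac{\norm{\bm h}^2}n,\qquad
\phi(x)=2\int_0^{|x|}(|x|-u)g(u)\,du.
\]
We have $g_0\min(x^2,r_0^2)\le\phi(x)\le g_1x^2$. Also $h_i\le|e_i|$ and $|e_{ij}|\le\min(|e_{ij}|,4M)+h_i+h_j$. Since $n^{-2}\sum_{i,j}e_{ij}^2=2(|S|/n)|\bm e|_S^2$, it follows that
\begin{equation}
c_1|\bm e|_S^2\le F(\bm e)\le C\norm{\bm e}^2/n\qquad\text{for all }\bm e.
\label{eq:curv}
\end{equation}

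Changing $\varepsilon_i$ changes $\nu(\bm e)-\nu(\bm e')$ by at most $4n^{-2}\sum_j|e_{ij}-e'_{ij}|$. The squares of these bounds sum to at most $32|\bm e-\bm e'|_S^2/n$. By the bounded-differences inequality, $\nu$ has sub-Gaussian increments with respect to $Cn^{-1/2}|\cdot|_S$. The space $V_J'=V^\circ_{S,J}+\R\bm y_S^*$ has dimension at most $|J|+1$. Dudley's tail bound \citep[Theorem~8.1.6]{Vershynin2018} therefore gives, with probability at least $1-e^{-u}$,
\[
\sup\{|\nu(\bm e)|:\bm e\in V'_J,\ |\bm e|_S\le r\}\le Cr\{(|J|+1+u)/n\}^{1/2}.
\]
Let $r_J^2=(d(J)+1+t)/n$. Apply this with $r=2^mr_J$ and $u=t+2b(J)\log(2n)+m+1$, for all $J$ and all integers $m\ge0$. At most $n^{2b}$ sets have $b$ runs, so the failure probabilities sum to less than $e^{-t}$. The resulting bound is at most $C2^m\sqrt{m+1}\,r_J^2$. Using for each $\bm e$ the least admissible $m$, we get
\begin{equation}
|\nu(\bm e)|\le(c_1/2)|\bm e|_S^2+C_2r_J^2\qquad\text{for all $J$ and all }\bm e\in V_J',
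\label{eq:dev}
\end{equation}
where $C_2$ does not depend on $\lambda$. Now compare the criterion at its minimizer with its value at the projection of $\bm y_S^*$ onto $V^\circ_{S,J}$. If $\lambda\ge C_2$, the penalty at the minimizer absorbs the complexity term in \eqref{eq:dev}, and \eqref{eq:curv} gives the claim.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Psi$ be the infimum in the theorem. There are at most $e^{2k\ell}$ sets $S$ with $|S|\ge n-2k$. By Lemmas~\ref{lem:delete} and \ref{lem:rank} and a union bound, with probability at least $1-e^{-t}$,
\[
|\widehat{\bm f}^\circ_S-\bm y^*|_S^2\le r^2:=C\{\Psi+\alpha\ell+(1+t)/n\}\qquad\text{for all such }S.
\]
This event does not involve the adversary. Choose $S_0\subseteq T^c$ with $|S_0|=n-k$. For $S'\subseteq S_0$ we have $\widehat{\bm f}_{S'}=\widehat{\bm f}^\circ_{S'}$. The pair $(\bm y^*,S_0)$ thus shows that the optimal value in \eqref{eq:stage2} is at most $r$.

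Let $(\widehat{\bm y},\widehat S)$ be optimal, and put $S'=\widehat S\cap S_0$. Then $|S'|\ge n-2k$, and both $\widehat{\bm y}$ and $\bm y^*$ are within $r$ of $\widehat{\bm f}_{S'}$ in $|\cdot|_{S'}$. The vector $\bm e=\widehat{\bm y}-\bm y^*$ is centered and bounded by $2M$. If $\bar e$ is its mean over $S'$, then
\[
\Loss(\widehat{\bm y})\le n^{-1}\norm{\bm e-\bar e\1}^2\le4r^2+32M^2\alpha.
\]
Integrating over $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
(i) If $\eta>\kappa/2$, apply Theorem~\ref{thm:upper} with the empty set. Otherwise take $\delta_j=\kappa/8$. At a point at distance at least $\kappa/4$ from $\{\zeta_j:j\in A\}$, the sum that defines $\Omega$ is at most $32^{-1}\sum_{m\ge0}(m+1/4)^{-2}<1$. Hence $\Omega^\eta$ lies within $3\kappa/4$ of that set, and $N(\Omega^\eta)=|A|$.

(ii) Take $A=\{j:\theta_j^2\ge\rho\}$ and $\delta_j=(\rho^2\theta_j^2)^{1/3}$. Then $\rho^2\theta_j^2/\delta_j^2=\delta_j$. Also $\delta_j\ge\rho\ge n^{-1/2}$, so $\eta+(k+\log n)/n\le C\delta_j$. Outside the intervals $[\zeta_j-\delta_j,\zeta_j+\delta_j]$, the sum that defines $\Omega$ has integral at most $2\sum_A\delta_j$. So $\Omega$ has length at most $4\sum_A\delta_j$. Since $\Omega^\eta$ is a union of at most $|A|$ intervals, $N(\Omega^\eta)/n\le C\sum_A\delta_j$. Finally, $\norm{\bm\theta_{A^c}}^2+\sum_A\delta_j$ is the sum in the statement.
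\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}: upper bounds]
On $\mathcal D_q$ with $q\le2/3$, we have $\sum_j|\theta_j|^{2/3}\le1$, so the sum in Corollary~\ref{cor:upper}(ii) is at most $\rho^{2/3}$. For $q>2/3$, use $\min\{\theta^2,(\rho^2\theta^2)^{1/3}\}\le|\theta|^q\rho^{(2-q)/2}$. Jensen's inequality and $\E\rho^2\le(1+C_0)\alpha$ then give (a) and (b). On $\mathcal G_\kappa$ there are at most $1+1/\kappa$ active components. Corollary~\ref{cor:upper}(i), $k\ge\log n$ and the bound $\Loss\le4M^2$ give (c).
\end{proof}

\section{Proofs of the lower bounds}

We use three elementary facts.
\begin{itemize}
\item[(F1)] The discrete cosine basis of $\R^m$ is orthonormal, and its entries are at most $\sqrt{2/m}$ in modulus. Its first vector is constant and the others are centered.
\item[(F2)] Let $p\ge n$ and $\mathbf X\mathbf X^\top=p\G$, and let $\G'\succeq0$ agree with $\G$ on $S\times S$. Then some $\mathbf X'$ satisfies $\mathbf X'\mathbf X'^\top=p\G'$ and $\mathbf X'_S=\mathbf X_S$. Indeed, two families of vectors with the same Gram matrix differ by an orthogonal map.
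\item[(F3)] If $\omega$ is a uniform random sign, estimating $\omega\mu$ from an $N(\omega\mu,1)$ observation has Bayes risk at least $\mu^2\Phi(-|\mu|)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}: lower bounds]
Throughout, $\alpha_0$ and $\kappa_0$ are taken sufficiently small.

\emph{Step 1: designs that agree outside $k$ rows.}
Fix $T$ with $|T|=k$, and put $n'=n-k$. Let $s\le k$ and $R$ be positive integers and let $\delta>0$, with $R(2s+1)\le n'$ and $s\delta\le1/56$. Choose $R$ disjoint blocks of $m=\lfloor n'/R\rfloor$ rows in $T^c$. Since $m\ge3$, we have $mR\ge3n'/4\ge2n/3$.

For $j\le s$ and $1\le l\le R$, let $\bm w_{jl}$ be the $j$th centered cosine vector on block $l$. Let $\bm w_{j0}$ be $R^{-1/2}$ times the sum, over the blocks, of the $(s+j)$th centered cosine vectors. Let $\bm a_1,\dots,\bm a_s$ be the first $s$ cosine vectors on $T$. Only $\bm a_1$ is not centered. To compensate, replace $\bm w_{10}$ by $\sqrt{1-\beta^2}\,\bm w_{10}-\beta\1_{T^c}/\sqrt{n'}$, where $\beta=\alpha\sqrt{n/n'}$. All these vectors remain orthonormal.

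Put $\tau^2=2^{-9}\min(1,\alpha/\delta^2)$. For an array $\omega$ of signs, let
\[
\bm v_j=\bm w_{j0}+\sqrt\alpha\,\bm a_j+\frac\tau{\sqrt R}\sum_{l=1}^R\omega_{jl}\bm w_{jl},
\qquad \bm u_j=\bm v_j/\norm{\bm v_j}.
\]
Each $\bm u_j$ is centered, and $\norm{\bm v_j}^2=1+\alpha+\tau^2\le2$. By (F1), $\sqrt n\norm{\bm u_j}_\infty\le\sqrt3(1+\tau)+2\alpha\le2$.

Given $h_1,\dots,h_R\in(0,2\delta]$, put $h_0=-\tau^2R^{-1}\sum_{l\ge1}h_l$ and
\[
\mathbf H_j=\sum_{l=0}^Rh_l\bm w_{jl}\bm w_{jl}^\top,\qquad
\bm g_j=-\alpha^{-1/2}\mathbf H_j\bm v_j,\qquad
\mathbf M_j=\mathbf H_j+\bm a_j\bm g_j^\top+\bm g_j\bm a_j^\top.
\]
The choice of $h_0$ gives $\bm g_j^\top\bm v_j=0$. Since $\bm a_j^\top\bm v_j=\sqrt\alpha$, it follows that $\mathbf M_j\bm v_j=\bm0$. Moreover $\bm g_j\perp\bm a_j$ and $\norm{\bm g_j}^2\le8\delta^2\tau^2/\alpha\le1/64$.

On $\mathcal V_j=\operatorname{span}(\bm a_j,\bm w_{j0},\dots,\bm w_{jR})$, let $\G^\omega=z_j\I+\mathbf M_j$, where $z_j=1/2+5j\delta$. On the orthogonal complement of all the $\mathcal V_j$, let $\G^\omega$ be a fixed operator with spectrum in $[1/4,3/4]$. Then $\G^\omega$ has spectrum in $[1/4,3/4]$, and $\G^\omega\bm u_j=z_j\bm u_j$. Each $\bm a_j$ vanishes on $T^c$, so the $T^c\times T^c$ block of $\G^\omega$ does not depend on $\omega$. By (F2), we may take designs whose rows in $T^c$ do not depend on $\omega$.

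Let $\theta_1=\dots=\theta_s=b$, let the other coefficients vanish, and let the adversary erase $T$. Give $\omega$ the uniform prior. The data depend on $\omega$ only through the independent variables $\bm w_{jl}^\top\bm y\sim N(\omega_{jl}\mu,1)$, $l\ge1$, where $\mu^2=nb^2\tau^2/(R\norm{\bm v_1}^2)$. If $nb^2\tau^2\le R$, then (F3) shows that the Bayes risk on the rows in $T^c$ is at least
\begin{equation}
sR\mu^2\Phi(-1)/n\ge c\,sb^2\tau^2.
\label{eq:assouad}
\end{equation}

\emph{Step 2: parts \textup{(a)} and \textup{(b)}.}
For (a), take $s=b=1$. For (b), take $b=\alpha^{1/4}$ and $s=\lfloor\alpha^{-q/4}\rfloor$; here $s\le k$ because $k\ge n^{1/5}$. In both cases $\bm\theta$ lies in the unit $\ell_q$ ball. Let
\[
\delta=(\alpha b^2)^{1/3},\qquad R=\lceil n\delta\rceil,\qquad h_l=\delta(1+l/R).
\]
Then $\delta\ge\sqrt\alpha$, $R\le2n\delta$, $s\delta\le\alpha^{1/4}$ and $b^2\tau^2=2^{-9}\delta$. So all conditions of Step 1 hold, and \eqref{eq:assouad} gives the lower bound $cs\delta$, which is the claimed rate.

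It remains to check the spectral density. Give the complement eigenvalues spaced by $1/(2n)$. The eigenvalues $\nu_0\le\dots\le\nu_{R+1}$ of $\mathbf M_j$ on $\mathcal V_j$ depend on neither $j$ nor $\omega$. By interlacing, $h_{l-1}\le\nu_l\le h_l$ for $1\le l\le R$. In this range of indices, $|\nu_l|\le2\delta$ and $\nu_{l+2}-\nu_l\ge\delta/R\ge1/(2n)$. Split the numbers $z_j+\nu_l$ into four sets: $l=0$, $l=R+1$, the other odd $l$, and the other even $l$. With the complement, the spectrum is a union of five sets, each $1/(2n)$-separated. Hence $N(I)\le10(n|I|+1)$.

\emph{Step 3: the first term in \textup{(c)}.}
Take $s=b=1$, $\delta=\kappa$, $R=\lfloor n'/3\rfloor$ and $h_1=\dots=h_R=\kappa$. Let $\G^\omega=\I/4$ on the complement. By interlacing, $R$ of the $R+2$ eigenvalues of $\mathbf M_1$ on $\mathcal V_1$ are at least $\kappa$. For small $\alpha_0$ and $\kappa_0$, we have $\norm{\bm g_1}\ge\tau\kappa/\sqrt\alpha\ge3\kappa/2$. The Rayleigh quotient at $\bm a_1-\bm g_1/\norm{\bm g_1}$ is therefore at most $\kappa/2-\norm{\bm g_1}\le-\kappa$, so one eigenvalue is at most $-\kappa$. The remaining eigenvalue is the zero that belongs to $\bm u_1$. The model thus lies in $\mathcal G_\kappa$, and \eqref{eq:assouad} gives $c\min(1,\alpha/\kappa^2)$.

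\emph{Step 4: the second term in \textup{(c)}.}
Let $m=\lfloor n/(4k)\rfloor\ge17$. Choose disjoint blocks $P_1,Q_1,\dots,P_k,Q_k$ of $m$ rows, and let $\bm w_0$ be a centered cosine vector on the remaining rows. For $i<m$, let $\bm e_{li}$ be the $i$th coordinate vector of $P_l$, and let $\bm c_{li}$ be the $i$th centered cosine vector on $Q_l$. Define a symmetric $\mathbf H$ by
\[
\mathbf H\bm w_0=\bm0,\qquad \mathbf H\bm e_{li}=\bm c_{li}/4,\qquad \mathbf H\bm c_{li}=\bm e_{li}/4,
\]
and by $\mathbf H=\I/4$ on the orthogonal complement of these vectors. Put $\tau^2=\alpha\log(m-1)/4\le1/4$. For $\omega\in[m-1]^k$, let
\[
\bm a=k^{-1/2}\sum_l\bm e_{l\omega_l},\qquad
\bm w=k^{-1/2}\sum_l\bm c_{l\omega_l},\qquad
\G^\omega=\tfrac12\I+\mathbf H-\tfrac\tau4(\bm a\bm w_0^\top+\bm w_0\bm a^\top).
\]
Then $\bm u=(\bm w_0+\tau\bm w)/\sqrt{1+\tau^2}$ is a centered eigenvector of $\G^\omega$ with eigenvalue $1/2$, and $\sqrt n\norm{\bm u}_\infty\le2$. By Weyl's inequality, its gap is at least $1/8$ and the spectrum lies in $[0,1]$. Take $\bm y^*=\sqrt n\,\bm u$.

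Fix $\mathbf X^0$ with Gram matrix $p(\I/2+\mathbf H)$. By (F2), the design may be chosen to agree with $\mathbf X^0$ outside the $k$ rows that support $\bm a$. The adversary reports $\mathbf Z=\mathbf X^0+\mathbf W$ and leaves the responses unchanged. Under the uniform prior, what remains is $k$ independent problems. In each, one of $m-1$ orthogonal means of norm $\mu$ is observed in standard Gaussian noise, where $\mu^2=\tau^2/\{\alpha(1+\tau^2)\}\le\log(m-1)/4$. By Fano's inequality, any guess of $\omega_l$ is wrong with probability at least $1/2$. The risk on the blocks $Q_l$ is therefore at least $k\mu^2/(4n)\ge c\alpha\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:break}]
Choose distinct $h_1,\dots,h_n$, symmetric about zero, with $1/8\le|h_l|\le1/4$. Choose an orthonormal basis $(\widehat{\bm u}_l)$ whose first coordinates all equal $n^{-1/2}$. Let
\[
\K=\sum_l(1/2+h_l)\widehat{\bm u}_l\widehat{\bm u}_l^\top,\qquad
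\bm v=(\K-\I/2)^{-1}\bm e_1=n^{-1/2}\sum_l\widehat{\bm u}_l/h_l.
\]
Then $v_1=0$, and $\bm u=\bm v/\norm{\bm v}$ satisfies $|\widehat{\bm u}_l^\top\bm u|\le2/\sqrt n$ for all $l$. After an orthogonal map that fixes $\bm e_1$, we may assume that $\bm u$ is a centered cosine vector on rows $2,\dots,n$.

Let $\K'$ be $\K$ without its first row and column. The restriction of $\bm u$ is an eigenvector of $\K'$ with eigenvalue $1/2$. By interlacing, $\K'$ has no other eigenvalue in $(3/8,5/8)$. Take $\G=\operatorname{diag}(1/4,\K')$ and $\bm y^*=\sqrt n\,\bm u$. By (F2), replacing the first row of $\mathbf X$ can produce $\mathbf Z\mathbf Z^\top=p\K$. The diagonal of $\K$ lies in $[1/4,3/4]$, and the projection of $\bm u$ onto any $s$ of the $\widehat{\bm u}_l$ has squared norm at most $4s/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:haar}]
Put $j=\lfloor n/2\rfloor$. Write the first row of $(\bm u_1,\dots,\bm u_n)$ as $\bm\xi/\norm{\bm\xi}$, with $\bm\xi$ standard Gaussian, and reveal $\bm\xi$ to the statistician. The right singular vectors are Haar distributed, so the observed predictors are informative only through the submatrix $\G'$ of $\G$ on rows $2,\dots,n$. The eigenvalues of $\G'$ are $x_l/n$, where $x_l\in(l,l+1)$ solves $\sum_i\xi_i^2/(i-x)=0$. Its unit eigenvectors $\bm w_l$ are the normalizations of $\sum_i\xi_i\bm u_i/(i-x_l)$. Thus $\mu_l=\bm w_l^\top\bm y^*$ is a function of $\bm\xi$, with
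\[
\mu_l^2=\frac{n\,\xi_j^2(j-x_l)^{-2}}{\sum_i\xi_i^2(i-x_l)^{-2}}.
\]
Given $\bm\xi$, the matrix $(\bm w_l)$ is Haar distributed on $O(n-1)$. Given also $\G'$, the orientations of the $\bm w_l$ are therefore independent uniform signs. By (F3), the Bayes risk is at least $n^{-1}\sum_l\E\{\mu_l^2\Phi(-|\mu_l|)\}$.

Fix $l$ with $\sqrt n\le l-j\le2\sqrt n$, and let $F(x)=\sum_{i\ne j,l,l+1}\xi_i^2/(i-x)$. The variable $F(l+1/2)$ has bounded mean and variance, and $\sup_{[l,l+1]}F'$ has bounded mean. So, with probability bounded below, $|F|$ and $F'$ are bounded by a constant on $[l,l+1]$, and the independent variables $\xi_j^2,\xi_l^2,\xi_{l+1}^2$ lie in $[1,2]$. On this event $x_l$ is bounded away from $l$ and $l+1$, and hence $\mu_l^2\asymp1$. Summing over the order $\sqrt n$ such indices proves the claim.
\end{proof}

\section{Proof of the polynomial-time bound}

Assume the conditions of Theorem~\ref{thm:poly}, and put $\bar\G=\G+c_W\I$. Then $\norm{\bar\G}\le1+\eta\le2$. Note also that $k\ell\ge\log n$, that $\delta\ge n^{-1/2}$, and that the number of columns is at most $C/\delta$.

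The indicator of $T^c$ is feasible for the trimming program. So $\sum_i(1-w_i)\le k$, and at most $2k$ rows are set to zero. Hence $\norm{\widehat\K}\le2$, and $\widehat\K$ agrees with $\K^\circ$ outside the rows and columns of a set $T_1$ with $|T_1|\le3k$.

\begin{lemma}[Stability of the clipped resolvent]
\label{lem:vi}
Inequality \eqref{eq:vi} has a unique solution $\widehat{\mathbf x}$. Suppose that $\mathcal A_{\bar\G}\mathbf x^*=\mathbf v^*$ and that $\norm{\mathbf x^*_I}_F^2\le kB^2$ for every set $I$ of $k$ rows. Then
\[
\norm{(\widehat{\mathbf x}-\mathbf x^*)\mathbf D^{1/2}}_F\le
\norm{\mathbf v-\mathbf v^*}_F+9B\sqrt n\,\rho\,\big(|\gamma|^{-1}+\norm{\mathbf D}^{1/2}\big).
\]
\end{lemma}

\begin{proof}
For every real symmetric $\K$,
\begin{equation}
\langle\mathcal A_\K\mathbf x,\mathbf x\rangle=\norm{\mathbf x\mathbf D^{1/2}}_F^2\ge\norm{\mathbf x}_F^2.
\label{eq:mono}
\end{equation}
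Let $\Pi$ be the projection onto $\mathcal B$, and let $h=\norm{\mathcal A_{\widehat\K}}^{-2}$. By \eqref{eq:mono}, the map $\mathbf x\mapsto\Pi\{\mathbf x-h(\mathcal A_{\widehat\K}\mathbf x-\mathbf v)\}$ is a contraction with factor $\sqrt{1-h}$. Its fixed points are exactly the solutions of \eqref{eq:vi}.

Fewer than $k$ rows of $\mathbf x^*$ have norm above $B$. Add them to $T_1$ to obtain a set $T_2$ with $|T_2|\le4k$. Put $S=T_2^c$ and $\mathbf e=\widehat{\mathbf x}-\mathbf x^*$. The set $\mathcal B$ is a product over rows, so it contains the matrix that equals $\mathbf x^*$ on $S$ and $\widehat{\mathbf x}$ on $T_2$. Inserting this matrix in \eqref{eq:vi} gives $\langle(\mathcal A_{\widehat\K}\widehat{\mathbf x}-\mathbf v)_S,\mathbf e_S\rangle\le0$. Now
\[
(\mathcal A_{\widehat\K}\widehat{\mathbf x}-\mathbf v)_S
=\mathcal A_{\widehat\K_{SS}}\mathbf e_S+(\mathbf v^*-\mathbf v)_S
+\ii\gamma^{-1}\big(\mathbf E_{SS}\mathbf x_S^*+\widehat\K_{ST_2}\widehat{\mathbf x}_{T_2}-\bar\G_{ST_2}\mathbf x^*_{T_2}\big).
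\]
We have $\norm{\mathbf x^*}_F\le B\sqrt n$, and both $\widehat{\mathbf x}_{T_2}$ and $\mathbf x^*_{T_2}$ have Frobenius norm at most $2B\sqrt k$. So \eqref{eq:mono} yields
\[
\norm{\mathbf e_S\mathbf D^{1/2}}_F\le\norm{\mathbf v-\mathbf v^*}_F+B\sqrt n(\eta+8\sqrt\alpha)/|\gamma|.
\]
Finally, $\norm{\mathbf e_{T_2}\mathbf D^{1/2}}_F\le4B\sqrt k\,\norm{\mathbf D}^{1/2}$.
\end{proof}

\begin{lemma}[Bounded responses]
\label{lem:response}
There are independent centered variables $\xi_i$, each a function of $\varepsilon_i$ and bounded by $C\ell$, such that $\norm{\widetilde{\bm y}-\bm y^*-\bm\xi}^2\le Ck\ell^3$ with probability at least $1-C/n$.
\end{lemma}

\begin{proof}
M.~Riesz's interpolation formula \citep{Riesz1914} states that a trigonometric polynomial $Q$ of degree at most $d$ satisfies $Q'(0)=\omega_0\sum_lc_lQ(t_l)$, and that $\omega_0\sum_l|c_l|=d$. Taking $Q(t)=P(\omega_0\sin t)$ gives $P'(0)=\sum_lc_lP(\omega_l)$ for every polynomial $P$ of degree at most $d$.

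Let $m(\omega)=n^{-1}\sum_je^{\ii\omega y_j^*}$ and $F_i(\omega)=e^{\ii\omega y_i^*}/m(\omega)$. On the complex disc $|\omega|\le1/(2M)$, we have $|m|\ge1/3$ and $|F_i|\le5$. Centering gives $F_i'(0)=\ii y_i^*$. By Cauchy's estimates, $F_i$ is within $2\cdot4^{-d}$ of its Taylor polynomial of degree $d$ on $[-\omega_0,\omega_0]$. Hence $|\sum_lc_lF_i(\omega_l)-\ii y_i^*|\le C\ell\alpha$.

Let $\varphi$ be the characteristic function of $\varepsilon_1$, so that $|\varphi m|\ge1/6$ at each $\omega_l$. The variables
\[
y_i^\dagger=\operatorname{Im}\sum_lc_le^{\ii\omega_ly_i^\circ}/(\varphi m)(\omega_l)
\]
are independent and bounded by $C\ell$, and $|\E y_i^\dagger-y_i^*|\le C\ell\alpha$. Put $\xi_i=y_i^\dagger-\E y_i^\dagger$. By Hoeffding's inequality, with probability at least $1-C/n$, every denominator in \eqref{eq:transform} is within $2\alpha+4\sqrt{\log n/n}\le6\sqrt{\alpha\ell}\le1/12$ of $(\varphi m)(\omega_l)$. On this event, $|\widetilde y_i-y_i^\dagger|$ is at most $C\ell\sqrt{\alpha\ell}$ outside $T$ and at most $C\ell$ on $T$.
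\end{proof}

\begin{lemma}[Quadrature]
\label{lem:quad}
Cut $[-1,1]^2\subset\mathbb C$ into $4n^2$ equal squares, and let $z$ range over their centers. The functions $\psi_t$ are uniformly bounded, and there are explicit coefficients with
\[
|c_{tz}|\le Cn^{-2}(\operatorname{Im}z)^2,\qquad
\sup_{x\in\R}\Big|\psi_t(x)-\sum_z\frac{c_{tz}}{x-t-z}\Big|\le\frac Cn.
\]
\end{lemma}

\begin{proof}
Every $\psi_t$ is supported in $|x|\le m_0/2$. There $\sigma$ is bounded, by comparison of the sum with an integral, and its derivatives are bounded by absolute summability. So the functions $\psi=\psi_t(\cdot+t)$ are supported in $[-1,1]$ and uniformly bounded in $C^3$.

We discretize the Helffer--Sj\"ostrand formula. Let $\vartheta$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. Put
\[
\widetilde\psi(a+\ii b)=\{\psi(a)+\ii b\psi'(a)-b^2\psi''(a)/2\}\vartheta(b).
\]
Then $|\bar\partial\widetilde\psi|\le Cb^2$. The Cauchy--Pompeiu formula gives $\psi(x)=\pi^{-1}\int\bar\partial\widetilde\psi(w)(x-w)^{-1}\,da\,db$, where $w=a+\ii b$. Let $c_{tz}$ be the integral of $\pi^{-1}\bar\partial\widetilde\psi$ over the square centered at $z$. On that square, $|b|\le2|\operatorname{Im}z|$ and $|(x-w)^{-1}-(x-z)^{-1}|\le2/(nb^2)$. Both claims follow.
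\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We use concentration for convex Lipschitz functions of bounded independent variables \citep[Theorem~6.10]{BoucheronEtAl2013}. For a fixed linear map $\mathbf L$, it gives
\begin{equation}
\norm{\mathbf L\bm\xi}\le C\ell\big(\norm{\mathbf L}_F+\norm{\mathbf L}\sqrt u\big)
\label{eq:conc}
\end{equation}
with probability at least $1-e^{-u}$. Each event below fails with probability at most $C/n$. Since $\Loss\le4M^2$ and $1/n\le\rho^2$, these failures do not affect the bound.

\emph{Filtering.}
For a node $z=a+\ii b$, let $\mathbf x^z$ solve $\mathcal A_{\bar\G}\mathbf x^z=(\bm y^*+\bm\xi)\1^\top$, with the parameters used for $\widehat{\mathbf x}^z$. Its $t$th column is $h_t(\bar\G/\delta)(\bm y^*+\bm\xi)$, where
\[
h_t(x)=\frac{-\ii b}{x-t-z},\qquad \sup_x\sum_t|h_t(x)|^2\le C.
\]
By the triangle inequality, $\bm y^*$ contributes at most $CC_U\norm{\bm\theta}_1\le CM$ to the norm of each row. The map from $\bm\xi$ to its contribution on $k$ given rows has operator norm at most $C$ and Frobenius norm at most $C\sqrt k$. Apply \eqref{eq:conc} with $u=Ck\ell$, and take a union bound over the row sets and the nodes. For large $C_1$, every $\mathbf x^z$ then satisfies the hypothesis of Lemma~\ref{lem:vi}. With Lemma~\ref{lem:response}, this gives
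\[
\norm{\widehat{\mathbf x}^z-\mathbf x^z}_F\le C(k\ell^3/\delta)^{1/2}+\frac{CB\sqrt n\rho}{|b|\delta}\le\frac{CB\sqrt n\rho}{|b|\delta}.
\]
Put $\bm v_t^*=\psi_t(\bar\G/\delta)\bm y^*$ and $\bm n_t=\psi_t(\bar\G/\delta)\bm\xi$. Sum the last bound over the nodes, using $|c_{tz}/b|\le C|b|/n^2$. The approximation error in Lemma~\ref{lem:quad} adds at most $C\ell/\sqrt n$ per column, which is of smaller order. Hence
\begin{equation}
\sum_t\norm{\widehat{\bm v}_t-\bm v_t^*-\bm n_t}^2\le Cn\ell^3\rho^2/\delta^2.
\label{eq:analysis}
\end{equation}

\emph{Shrinking.}
Let $N_t^{(r)}$ count the eigenvalues of $\bar\G$ in $[(t-r)\delta,(t+r)\delta]$. Since $\eta\le\delta$, Weyl's inequality and interlacing give
\[
N_t^{(1)}-6k\le\widehat N_t\le N_t^{(3)}+6k.
\]
By \eqref{eq:conc} with $u=2\log n$, we have $\norm{\bm n_t}\le\lambda_t$ for all $t$ if $C_1$ is large. Soft thresholding is nonexpansive, so
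\[
\norm{\check{\bm v}_t-\bm v_t^*}\le\norm{\widehat{\bm v}_t-\bm v_t^*-\bm n_t}+2\min(\norm{\bm v_t^*},\lambda_t).
\]
Fix $A$, and call $t$ occupied if $|\zeta_j+c_W-t\delta|\le\delta$ for some $j\in A$. The sum of $\norm{\bm v_t^*}^2$ over the unoccupied $t$ is at most $Cn\norm{\bm\theta_{A^c}}^2$. The sum of $N_t^{(3)}$ over the occupied $t$ is at most $7N_A(4\delta)$. The sum of $\lambda_t^2$ over those $t$ is therefore at most $C\ell^2\{N_A(4\delta)+k\ell/\delta\}$. Together with \eqref{eq:analysis}, this shows that $n^{-1}\norm{\check{\mathbf v}-\mathbf v^*}_F^2$ satisfies the bound in the theorem.

\emph{Recombining.}
Put $q_t(x)=r_t(x)\{\psi_t(x)-1\}$. The spectrum of $\bar\G/\delta$ lies in $|x|\le m_0/4$. On that range $\sum_tr_t\psi_t=1+\sigma$, and hence
\[
\sum_tq_t=1,\qquad \{1+\ii(x-t)\}q_t+\sum_{t'}q_{t'}=\psi_t,\qquad \sum_t|q_t|^2\le C.
\]
Let $\mathbf x^*$ have columns $q_t(\bar\G/\delta)\bm y^*$. The three relations say that $\mathbf x^*\1=\bm y^*$, that $\mathcal A_{\bar\G}\mathbf x^*=\mathbf v^*$ for the parameters of the last clipped resolvent, and that the rows of $\mathbf x^*$ have norm at most $CM\le B$. Let $\widehat{\mathbf x}$ be that clipped resolvent. Since $\mathbf D=\I+\1\1^\top$ and $\norm{\mathbf D}\le C/\delta$, Lemma~\ref{lem:vi} gives
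\[
\norm{\widehat{\mathbf x}\1-\bm y^*}\le\norm{(\widehat{\mathbf x}-\mathbf x^*)\mathbf D^{1/2}}_F
\le\norm{\check{\mathbf v}-\mathbf v^*}_F+CB\sqrt n\rho/\delta.
\]
Taking real parts and truncating cannot increase the error. This proves the risk bound.

\emph{Running time.}
The trimming step is a semidefinite program, and a feasible point within $1/4$ of the optimum still removes at most $2k$ rows. There are $4n^2+1$ clipped resolvents. In each of them $\norm{\mathcal A_{\widehat\K}}\le Cn/\delta\le Cn^{3/2}$. The contraction in the proof of Lemma~\ref{lem:vi} therefore reaches accuracy $1/n$ in polynomially many steps, and errors of this size are absorbed in the bounds above.
\end{proof}

\end{document}
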